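\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\FI}{\mathrm{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{A $\sqrt d$ law for learning diffusion guidance and scores\\ from a finite class at each noise level}
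\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn the score of a diffusion model, or the guidance that tilts it to $q_0\propto w\,p_0$, at one prescribed noise level. For an arbitrary law on $\R^d$ and $M$ arbitrary candidate fields, we construct a score estimator whose expected excess squared error, multiplied by the noise variance, is at most an absolute constant times
\[
\eps_n\sqrt{d\,\log(e+1/\eps_n)},\qquad \eps_n=\frac{\log M}{n+1}.
\]
For $0\le w\le1$ the same bound, divided by $\int w\,dp_0$, holds for the guidance when the score is known. It also holds without the score when Doob's $h$-function is one of $M$ given functions. Capped at $d$, the rate is minimax optimal for scores when $\eps_n\ge e^{-d}$. It is optimal for guidance with $1/4\le w\le3/4$ when $e^{-d}\le\eps_n\le1$. Selecting or averaging the candidates can cost $d\,\eps_n$. The proof rests on a new inequality that bounds the relative Fisher information of two Gaussian mixtures by the relative entropy of their mixing laws. When each noise level has its own accurate class of $M$ fields, we show that $\sqrt d$ also governs, up to logarithms, the error of sampling across a window of noise levels from an exact start. The results are statistical, and no efficient implementation is claimed.
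\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model \citep{song2021} represents a law $p_0$ on $\R^d$ through its noisy versions. After a deterministic rescaling, each marginal of the Ornstein--Uhlenbeck forward process is the law of
\begin{equation}\label{eq:channel}
X=X_0+\sqrt\tau\,\xi,\qquad X_0\sim p_0,\quad \xi\sim\mathcal N(0,I_d)\ \text{independent}.
\end{equation}
We call $\tau$ the noise level and write $p_\tau$ for the density of $X$. The sampler moves from high noise to low noise along the score $s=\nabla\log p_\tau$. In inference-time alignment the target is instead $q_0\propto w\,p_0$ for a weight $w$. The score of the noisy target is $s+g^\ast$, where
\begin{equation}\label{eq:doob}
g^\ast=\nabla\log h^\ast,\qquad h^\ast(x)=\E[w(X_0)\mid X=x].
\end{equation}
Here $h^\ast$ is Doob's $h$-function and $g^\ast$ is the guidance.

Learning $s$ and learning $g^\ast$ present the same difficulty. A sample is informative about values, while the sampler needs gradients. \citet{suchkov2026} closes this gap for the guidance with an energy identity, which bounds the gradient error by a value error and a weak residual. Its entropic counterpart is de Bruijn's identity, which gives \citep{verdu2010}
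\begin{equation}\label{eq:debruijn}
\int_0^\infty \FI(q_\tau\|p_\tau)\,d\tau\le2\,\KL(q_0\|p_0),\qquad \FI(q\|p):=\int|\nabla\log q-\nabla\log p|^2\,q .
\end{equation}
Thus a gradient costs no more than a value, on average over the noise level.

An average gives no bound at a given $\tau$, and \citet{suchkov2026} points out that his argument cannot reach the last instant of its window. It also calls for one candidate that is accurate on the whole window. A denoiser, however, is used at one level. Moreover, the sample complexity theory of diffusion models often assumes only that some member of a class is accurate at each level \citep{gupta2024}. For a finite class, the bounds we know in that setting are at least linear in $d$. We ask what a gradient costs at a single level.

The answer is a factor $\sqrt d$, with a logarithmic correction that cannot be removed. The reason is visible in the identity
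\begin{equation}\label{eq:intro_id}
2\tau\,\E|\nabla h^\ast(X)|^2=\E\big[(w(X_0)-h^\ast(X))^2\,(|\xi|^2-d)\big].
\end{equation}
The left side is an energy at one instant. The right side is a value error multiplied by $|\xi|^2-d$, which is of order $\sqrt d$. Random codes near their decoding threshold show that this order is attained. Throughout we write
\begin{equation}\label{eq:psi}
\ell(\eps):=\log(e+1/\eps),\qquad \psi(\eps):=\eps\sqrt{\ell(\eps)},\qquad \eps_n:=\frac{\log M}{n+1},
\end{equation}
and we multiply squared errors by $\tau$ to make them free of scale.

\paragraph{Contribution.}
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item The main result is an oracle inequality in expectation for $M$ arbitrary candidate scores and an arbitrary data law. It has leading constant one and remainder $C\sqrt d\,\psi(\eps_n)$ (Theorem~\ref{thm:main}). With an extra factor $1/\int w\,dp_0$ it covers guidance for $0\le w\le1$, using either the score or a class that contains $h^\ast$. For $\eps_n\ge e^{-d}$ the minimax rate for scores is $\min\{d,\sqrt d\,\psi(\eps_n)\}$. If also $\eps_n\le1$, the same lower bound holds for guidance with $1/4\le w\le3/4$, even when $p_0$ is known (Theorem~\ref{thm:lower}).
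\item The proof relies on the inequality $\tau\,\FI(q_\tau\|p_\tau)\le C\sqrt d\,\psi(\KL(q_0\|p_0))$, which holds for all pairs of laws. It is sharp when the relative entropy lies between $e^{-d}$ and $\sqrt d$ (Theorem~\ref{thm:fisher}).
\item Suppose each level in a window of logarithmic length $T\ge1$ has a class of $M$ fields, one of which has error at most $\delta$. For a target with finite second moment and an exact start, the statistical part of the sampling error in relative entropy is at most $CT\sqrt d\,\psi(\eps_n)/\int w\,dp_0$. If $\log(d/\delta)\le cd$, no sampler beats $c\min\{1,T\eps_n\sqrt{d/\log(d/\delta)}\}$ in the worst case (Theorem~\ref{thm:sampling}).
\item The case $n=0$ determines the worst-case price of aggregating $M$ arbitrary estimators of a Gaussian mean from the observation on which they are computed. It is of order $\tau\min\{d,\sqrt d\log M\}$ (Corollary~\ref{cor:mean}).
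\end{itemize}

\subsection*{Related work}

\textbf{Inference-time alignment.} \citet{chang2026} and \citet{xie2026} control gradients by Sobolev penalties, and \citet{guo2026} use martingale identities. \citet{mou2025} and \citet{suchkov2026} use the equation solved by $h^\ast$ with known coefficients, and their gradient bounds are integrated in time. The closest result at a fixed level is due to \citet{sahu2026}. For bounded data and smooth classifiers, they turn a conditional relative entropy $\eps^2$ into a squared guidance error $\widetilde O(d\eps)$. Their bound concerns a given classifier, whereas we may choose the estimator.

\textbf{Statistical theory for diffusion models.} Rates over smoothness classes are given by \citet{oko2023} and \citet{wibisono2024}, and general classes are treated by \citet{block2020} and \citet{gupta2024}. For a finite class, the last paper obtains a sample size linear in $d$ for a quantile version of the error. It also shows that choosing the wrong candidate can be very costly in $L^2$, and our Proposition~\ref{prop:convex} adapts that example. \citet{jiang2009} and \citet{saha2020} bound the error of a regularized score by the Hellinger distance between mixtures, with constants depending on $d$. When $p_0$ is log-concave, $\FI(q_\tau\|p_\tau)$ is nonincreasing \citep{wibisono2025}, so \eqref{eq:debruijn} already gives a dimension-free bound at each level.

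\textbf{Aggregation.} Optimal aggregation rates for regression are due to \citet{tsybakov2003}. For a Gaussian mean, projection estimators and affine estimators of bounded norm can be aggregated at a price of order $\tau\log M$ \citep{leung2006,bellec2018}. Selection among Lipschitz estimators is studied by \citet{bellec2021}. Our estimator follows the aggregating algorithm of \citet{vovk1990} and the progressive mixture rule \citep{yang1999}. That mixability amounts to comparing Bayes regret with relative entropy is known \citep{vanerven2012}. Obtaining the update by a minimax argument follows \citet{lattimore2021}. What we add is the comparison for the denoising loss.

\textbf{Random codes.} Our lower bounds use random constellations \citep{poltyrev1994}, whose decoding threshold has relative width $d^{-1/2}$ \citep{ingber2013}. Such thresholds appear in diffusion models as the collapse transition \citep{biroli2024}. \citet{xun2026} show that a sampler must query $\widetilde\Omega(\sqrt d)$ noise levels. Their bound counts score queries and ours counts training samples.

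\section{Setup}\label{sec:setup}

\textbf{Notation and conventions.} Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I_d)$, so that $p_\tau=p_0*\gamma_\tau$. Put $S:=|\xi|^2-d$. The letters $c,C,d_0$ denote positive absolute constants. All functions are Borel. The function $\psi$ is increasing with $\psi(0):=0$, and $\psi(a\eps)\ge a\psi(\eps)$ for $0<a\le1$.

\textbf{Target and guidance.} Put $Z:=\int w\,dp_0$ and $q_0:=wp_0/Z$, so that $q_\tau=h^\ast p_\tau/Z$. The errors of a candidate score $v$ for the target and of a candidate guidance $g$ are
\begin{equation}\label{eq:loss}
\Lc_\tau(v):=\tau\int|v-\nabla\log q_\tau|^2\,q_\tau,\qquad
\Gc_\tau(g):=\tau\int|g-g^\ast|^2\,q_\tau=\Lc_\tau(s+g).
\end{equation}
Both are unchanged when space and noise are rescaled together. Statements at one level may therefore be proved at $\tau=1$.

\textbf{Assumptions.} We observe $(X_0^i,w(X_0^i))$ for $1\le i\le n$, where the $X_0^i$ are independent with law $p_0$. We allow $n=0$, and $M\ge2$. Estimators may be randomized. The following hypothesis is in force throughout.

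\begin{assumption}[Weight]\label{ass:w}
The law $p_0$ is arbitrary, $0\le w\le1$, and $Z>0$.
\end{assumption}

Ordinary score estimation is the case $w\equiv1$.

\section{The energy at a single noise level}\label{sec:energy}

For a bounded function $f$ put $h(x):=\E[f(X_0)\mid X=x]$. For a convex $\Phi$ let $B_\Phi(a,b):=\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\ge0$.

\begin{proposition}[Instantaneous energy identity]\label{prop:identity}
If $\Phi'$ is Lipschitz and piecewise $C^1$, then
\begin{equation}\label{eq:identity}
\tau\,\E\big[\Phi''(h(X))\,|\nabla h(X)|^2\big]=\E\big[B_\Phi(f(X_0),h(X))\,S\big].
\end{equation}
\end{proposition}

The identity is elementary. Up to a factor, both sides are the derivative of the Bayes risk in $\log\tau$. The left side computes it from the heat equation, and the right side by differentiating the noise density with the Bayes rule held fixed. The case $\Phi(a)=a^2$ is \eqref{eq:intro_id}.

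\begin{theorem}[Gradient bound]\label{thm:bernstein}
If $f$ takes values in an interval of length one and $\Var f(X_0)\le\eps$, then for every $\tau>0$
\begin{equation}\label{eq:bernstein}
\tau\,\E|\nabla h(X)|^2\le7\sqrt d\,\psi(\eps).
\end{equation}
\end{theorem}

Both statements are proved in Appendix~\ref{app:energy}. Taking $f=(\hat w-w)/2$ converts the mean squared error of any reward model $\hat w$ with values in $[0,1]$ into a gradient error for its $h$-function, at all levels at once.

\section{From entropy to gradient}\label{sec:fisher}

To treat unknown laws and logarithmic gradients we need a version of \eqref{eq:bernstein} without boundedness.

\begin{theorem}[Fisher information against relative entropy]\label{thm:fisher}
Let $p_0,q_0$ be any probability measures on $\R^d$ with $\KL(q_0\|p_0)\le\eps$. Then for every $\tau>0$
\begin{equation}\label{eq:fisher}
\tau\,\FI(q_0*\gamma_\tau\,\|\,p_0*\gamma_\tau)\le500\sqrt d\,\psi(\eps).
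\end{equation}
Conversely, for all $d\ge1$, $\tau>0$ and $e^{-d}\le\eps\le\sqrt d$, there is a compactly supported pair with $\KL(q_0\|p_0)\le\eps$ for which the left side is at least $c\sqrt d\,\psi(\eps)$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:fisher} and the converse in Appendix~\ref{app:lower}. We use the theorem in a linear form. For any $\eta>0$, the choice $\eps=\KL(q_0\|p_0)+\eta$ gives
\begin{equation}\label{eq:linear}
\tau\,\FI(q_0*\gamma_\tau\,\|\,p_0*\gamma_\tau)\le500\sqrt{d\,\ell(\eta)}\,\big(\KL(q_0\|p_0)+\eta\big).
\end{equation}
In particular, if an estimate $\hat q_0$ has $\E\,\KL(q_0\|\hat q_0)\le\eta$, then the score of $\hat q_0*\gamma_\tau$ has expected error at most $1000\sqrt d\,\psi(\eta)$ at every level.

\section{Estimator and main result}\label{sec:main}

A candidate field need not be the score of any law, and a candidate $h$-function does not tell us $p_0$. So \eqref{eq:linear} cannot be applied to the candidates directly. We use instead that the excess error is affine in the data law.

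Draw a label $Y\in\{0,1\}$ with $\PP(Y=1\mid X_0)=w(X_0)$. Call any law $P$ of $(X_0,Y)$ with $P(Y=1)>0$ a model. Let $p_P$ be the density of $X$, and let $u_P$ be the sub-probability density of $X$ on $\{Y=1\}$. Put $\|v\|_P^2:=\tau\int|v|^2u_P$. We treat two problems together. Each has a target $a_P$, fields $v_1,\dots,v_M$ and sets of models $\Pc_1,\dots,\Pc_M$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em,itemsep=1pt]
\item The $v_j$ are arbitrary, $a_P:=\nabla\log u_P$, and $\Pc_j:=\{P:\|v_j\|_P<\infty\}$.
\item Positive $C^1$ functions $h_j$ are given, $v_j:=\nabla\log h_j$, $a_P:=\nabla\log(u_P/p_P)$, and $\Pc_j:=\{P:u_P=h_jp_P\}$.
\end{enumerate}
In both problems $\Pc_j$ is convex, and the excess error
\begin{equation}\label{eq:excess}
\Ec_j(v,P):=\|v-a_P\|_P^2-\|v_j-a_P\|_P^2\in(-\infty,\infty]
\end{equation}
is affine in $P\in\Pc_j$. In (P1) this holds because $\|a_P\|_P^2\le d$ and $\|v-a_P\|_P^2-\|a_P\|_P^2=\tau\int(|v|^2u_P-2v\cdot\nabla u_P)$. In (P2) it holds because $a_P=v_j$.

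Let $\widetilde P$ be the law of $O:=(X_0+\sqrt{\tau/2}\,\xi,\,Y)$. The sample lets us generate independent copies $O_1,\dots,O_n$. Put $\kappa:=4000\sqrt{d\,\ell(\eps_n)}$.

\begin{lemma}[One step]\label{lem:step}
Let $\pi$ be a probability vector with $M$ positive entries. There are a field $v^\pi$ and functions $F_j^\pi\ge0$ on $\R^d\times\{0,1\}$ with $\sum_j\pi_jF_j^\pi\le1$, such that
\begin{equation}\label{eq:step}
\Ec_j(v^\pi,P)\le\kappa\big(\E_{\widetilde P}\log F_j^\pi+2\eps_n\big)\qquad\text{for all $j$ and all $P\in\Pc_j$}.
\end{equation}
\end{lemma}

The conditions form a convex feasibility problem that does not involve the data. Appendix~\ref{app:step} solves it using \eqref{eq:linear}.

The estimator is as follows. Enumerate the positive rational probability vectors and fix a solution for each. Start from the uniform vector $\pi^0$. Let $\pi^{i+1}$ be the first vector in the enumeration with
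\begin{equation}\label{eq:update}
\pi_j^{i+1}\ge e^{-\eps_n}\,\pi^i_j\,F_j^{\pi^i}(O_{i+1})\qquad\text{for all }j .
\end{equation}
It exists because the right sides sum to less than one. The rounding only serves to make the procedure measurable. The output is
\begin{equation}\label{eq:estimator}
\hat v:=\frac1{n+1}\sum_{i=0}^nv^{\pi^i}.
\end{equation}

\begin{theorem}[Rate at one noise level]\label{thm:main}
Grant Assumption~\ref{ass:w} and fix $\tau>0$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For arbitrary fields $v_1,\dots,v_M$, the estimator \eqref{eq:estimator} for (P1) satisfies
\[
\E\,\Lc_\tau(\hat v)\le\min_j\Lc_\tau(v_j)+\frac{C\sqrt d\,\psi(\eps_n)}Z .
\]
\item If $h^\ast\in\{h_1,\dots,h_M\}$, the estimator \eqref{eq:estimator} for (P2), which does not use the score, satisfies
\[
\E\,\Gc_\tau(\hat v)\le\frac{C\sqrt d\,\psi(\eps_n)}Z .
\]
\end{enumerate}
\end{theorem}

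If $s$ is known, take $v_j=s+g_j$ and $\hat g=\hat v-s$ in (i). This gives an oracle inequality for $\Gc_\tau$ over arbitrary guidance fields $g_j$. With a learned score in place of $s$, part (i) still controls the error of the total drift. The candidates may be all networks described by $b$ bits, in which case $\log M\le b$.

\begin{proof}
Let $P\in\Pc_j$ be the true model, and add an independent observation $O_{n+1}$. Put $\zeta_i:=\log F_j^{\pi^i}(O_{i+1})$.

Step 1 (telescoping). Since $\pi_j^{n+1}\le1$, the update \eqref{eq:update} gives $\sum_{i=0}^n\zeta_i\le\log M+(n+1)\eps_n=2(n+1)\eps_n$.

Step 2 (integrability). We have $\zeta_i\le\log(1/\pi^i_j)$. By \eqref{eq:step}, $\E[\zeta_i\mid\pi^i]$ is bounded below by a constant depending on $P$. So $\zeta_i$ is integrable if $\log\pi_j^i$ is, and then $\log\pi_j^{i+1}$ is integrable by \eqref{eq:update}. Induction covers all $i$.

Step 3 (averaging). Convexity in $v$ and \eqref{eq:step} give
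\[
\E\,\Ec_j(\hat v,P)\le\frac\kappa{n+1}\sum_{i=0}^n(\E\zeta_i+2\eps_n)\le4\kappa\eps_n=16000\sqrt d\,\psi(\eps_n).
\]
Finally $u_P=Zq_\tau$. Hence $\|v-a_P\|_P^2$ equals $Z\Lc_\tau(v)$ in (P1) and $Z\Gc_\tau(v)$ in (P2). In (P1), an index with $P\notin\Pc_j$ has $\Lc_\tau(v_j)=\infty$.
\end{proof}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $d\ge1$, $\tau>0$ and $\eps_n\ge e^{-d}$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Let $w\equiv1$. There are at most $M$ compactly supported laws such that every estimator has $\E\,\Lc_\tau(\hat v)\ge c\min\{d,\sqrt d\,\psi(\eps_n)\}$ under one of them.
\item Let also $\eps_n\le1$. There are one compactly supported $p_0$ and at most $M$ weights with values in $[1/4,3/4]$ such that every estimator, even one that knows $p_0$, has $\E\,\Gc_\tau(\hat g)\ge c\sqrt d\,\psi(\eps_n)$ under one of them.
\end{enumerate}
For $\eps_n<e^{-d}$, both statements hold with the lower bound $c\,\psi(\eps_n)$.
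\end{theorem}

The zero field has $\Lc_\tau\le d$, so part (i) and Theorem~\ref{thm:main} agree up to constants. Part (ii) shows that, for such weights, knowing the score does not improve the worst-case rate over a class containing $h^\ast$.

The usual procedures do not attain this rate. The next statement covers empirical score matching over the class, as well as exponential weights.

\begin{proposition}[Selecting or averaging costs $d$]\label{prop:convex}
Let $\tau=1$, $w\equiv1$, $d\ge d_0$ and $\log M\le n\le e^{d/20}$. There are at most $M$ laws on $[-1,1]^d$, with scores $v_j$, for which the following holds. Every estimator $\sum_j\hat\lambda_jv_j$, where the probability vector $\hat\lambda$ depends on the sample but not on $x$, has expected error at least $c\,d\,\eps_n$ under one of these laws.
\end{proposition}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:convex} are proved in Appendix~\ref{app:lower}.

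\begin{corollary}[Aggregating estimators of a Gaussian mean]\label{cor:mean}
Let $X\sim\mathcal N(\theta,\tau I_d)$ and $R(\hat\theta,\theta):=\E|\hat\theta(X)-\theta|^2$. For any estimators $\hat\theta_1,\dots,\hat\theta_M$ there is an estimator $\hat\theta$ with
\[
R(\hat\theta,\theta)\le\min_jR(\hat\theta_j,\theta)+C\tau\min\{d,\sqrt d\log M\}\qquad\text{for all }\theta\in\R^d .
\]
For every $d$ and $M$ there are $\hat\theta_j$ for which the remainder cannot be reduced by more than an absolute factor.
\end{corollary}

\begin{proof}
Write $\hat\theta(x)=x+\tau v(x)$. If $p_0=\delta_\theta$ and $w\equiv1$, then $R(\hat\theta,\theta)=\tau\Lc_\tau(v)$. Apply Theorem~\ref{thm:main}(i) with $n=0$, or take $\hat\theta(x)=x$ when $d$ is the smaller term. Conversely, let $\hat\theta_j$ be the Bayes rules of the laws in Theorem~\ref{thm:lower}(i) with $n=0$. Averaging $R(\hat\theta,\theta)-R(\hat\theta_j,\theta)$ over the $j$th law gives $\tau\Lc_\tau(v)$ under that law.
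\end{proof}

\section{From guidance error to sampling error}\label{sec:sampling}

In view of \eqref{eq:debruijn}, one might expect $\sqrt d$ to disappear once the errors are summed along a sampler. It does not if the best candidate may change with the level. Fix a window $[\tau_{\min},\tau_{\max}]$ with $T:=\log(\tau_{\max}/\tau_{\min})\ge1$, and fix $\delta\in(0,1/2]$.

\begin{assumption}[A class at each level]\label{ass:class}
The target $q_0$ has a finite second moment. For each $\tau$ in the window, a known class $\mathcal V_\tau$ of at most $M$ fields contains a $v$ with $\Lc_\tau(v)\le\delta$.
\end{assumption}

A sampler is a Markov kernel $\widehat{\mathsf K}$ built from the data. As in \citet{suchkov2026}, we start it from the exact law at the noisy end of the window. Its error is
\[
\mathrm{Err}(\widehat{\mathsf K}):=\E\,\KL\big(q_{\tau_{\min}}\,\big\|\,q_{\tau_{\max}}\widehat{\mathsf K}\big).
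\]

\begin{theorem}[Sampling error]\label{thm:sampling}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Under Assumptions~\ref{ass:w}--\ref{ass:class}, a sampler with finitely many Gaussian steps satisfies
\[
\mathrm{Err}(\widehat{\mathsf K})\le T\Big(3\delta+\frac{C\sqrt d\,\psi(\eps_n)}Z\Big).
\]
\item Let $\log(d/\delta)\le cd$. There are a compactly supported $p_0$, classes $\mathcal V_\tau$, and finitely many weights in $[1/4,3/4]$, each satisfying Assumption~\ref{ass:class}, such that every sampler has
\[
\mathrm{Err}(\widehat{\mathsf K})\ge c\min\Big\{1,\ T\eps_n\sqrt{\frac d{\log(d/\delta)}}\Big\}
\]
under one of them. This holds when $p_0$ is known, and also when the data are $n$ draws from $q_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sampling}. Suppose $Z$ is bounded below, $\eta$ is small and $\delta=\eta/(6T)$ satisfies the condition in (ii). Then the sample size needed for error $\eta$ is $T\sqrt d\,\log M/\eta$, up to logarithmic factors. A window thus behaves like about $T\sqrt d$ separate learning problems.

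\section{Discussion and limitations}\label{sec:discussion}

\textbf{Computation.} Each step of the estimator solves an infinite-dimensional convex problem. Proposition~\ref{prop:convex} rules out averaging the candidates with weights constant in $x$. We do not know whether polynomially many evaluations of the candidates suffice to reach the optimal rate.

\textbf{Range of optimality.} For $\eps_n<e^{-d}$ the bounds match for each fixed $d$, but the dependence on $d$ is left open. The factor $1/Z$ is not shown to be sharp, and Theorem~\ref{thm:sampling} has a logarithmic gap. The laws in Theorems~\ref{thm:lower} and~\ref{thm:sampling} have supports much wider than the noise. These are worst-case statements, and structured data may be easier.

\textbf{The role of the score.} Theorem~\ref{thm:main}(i) allows any misspecification, while the score-free part (ii) needs $h^\ast$ to lie in the class. The proof uses that the models with a given $h$-function form a convex set. The price of misspecification without the score remains to be determined.

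\begin{thebibliography}{99}\small
\bibitem[Bellec(2018)]{bellec2018} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Bellec and Zhang(2021)]{bellec2021} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Biroli et~al.(2024)]{biroli2024} G.~Biroli, T.~Bonnaire, V.~de Bortoli, and M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nat. Commun.}, 15, 2024.
\bibitem[Block et~al.(2020)]{block2020} A.~Block, Y.~Mroueh, and A.~Rakhlin. Generative modeling with denoising auto-encoders and Langevin sampling. arXiv:2002.00107, 2020.
\bibitem[Chang et~al.(2026)]{chang2026} J.~Chang, C.~Duan, Y.~Jiao, R.~Li, Y.~Xu, and J.~Z. Yang. Inference-time alignment for diffusion models via variationally stable Doob's matching. arXiv:2601.06514, 2026.
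\bibitem[Guo et~al.(2005)]{guo2005} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51, 2005.
\bibitem[Guo et~al.(2026)]{guo2026} Z.~Guo, W.~Tang, and R.~Xu. Conditional diffusion guidance under hard constraint: a stochastic analysis approach. arXiv:2602.05533, 2026.
\bibitem[Gupta et~al.(2024)]{gupta2024} S.~Gupta, A.~Parulekar, E.~Price, and Z.~Xun. Improved sample complexity bounds for diffusion model training. \emph{NeurIPS}, 2024.
\bibitem[Ingber et~al.(2013)]{ingber2013} A.~Ingber, R.~Zamir, and M.~Feder. Finite-dimensional infinite constellations. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem[Jiang and Zhang(2009)]{jiang2009} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Lattimore and Gy\"orgy(2021)]{lattimore2021} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
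\bibitem[Laurent and Massart(2000)]{laurent2000} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Leung and Barron(2006)]{leung2006} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inf. Theory}, 52, 2006.
\bibitem[Mou(2025)]{mou2025} W.~Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv:2509.02528, 2025.
\bibitem[Oko et~al.(2023)]{oko2023} K.~Oko, S.~Akiyama, and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem[Poltyrev(1994)]{poltyrev1994} G.~Poltyrev. On coding without restrictions for the AWGN channel. \emph{IEEE Trans. Inf. Theory}, 40, 1994.
\bibitem[Reeves and Pfister(2025)]{reeves2025} G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. \emph{ISIT}, 2025.
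\bibitem[Saha and Guntuboyina(2020)]{saha2020} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Sahu et~al.(2026)]{sahu2026} S.~Sahu, A.~Banerjee, and Y.~Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.
\bibitem[Song et~al.(2021)]{song2021} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Suchkov(2026)]{suchkov2026} D.~Suchkov. WEIRDO: WEak resIdual Regularized DOob's h-transform diffusion alignment. arXiv:2609.39531, 2026.
\bibitem[Tsybakov(2003)]{tsybakov2003} A.~B. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem[van Erven et~al.(2012)]{vanerven2012} T.~van Erven, M.~D. Reid, and R.~C. Williamson. Mixability is Bayes risk curvature relative to log loss. \emph{J. Mach. Learn. Res.}, 13, 2012.
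\bibitem[Verd\'u(2010)]{verdu2010} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
\bibitem[Vovk(1990)]{vovk1990} V.~Vovk. Aggregating strategies. \emph{COLT}, 1990.
\bibitem[Wibisono(2025)]{wibisono2025} A.~Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. \emph{COLT}, 2025.
\bibitem[Wibisono et~al.(2024)]{wibisono2024} A.~Wibisono, Y.~Wu, and K.~Y. Yang. Optimal score estimation via empirical Bayes smoothing. \emph{COLT}, 2024.
\bibitem[Xie et~al.(2026)]{xie2026} C.~Xie, J.~Blanchet, and R.~Xu. Sobolev regularized score difference estimation in diffusion models. arXiv:2608.18237, 2026.
\bibitem[Xun and Price(2026)]{xun2026} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem[Yang and Barron(1999)]{yang1999} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
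\end{thebibliography}

\appendix

\section{The energy identity and the gradient bound}\label{app:energy}

Take $\tau=1$. Write $p=p_0*\gamma_1$, $s=\nabla\log p$ and $u=hp=(fp_0)*\gamma_1$. Let $\E_x$ denote expectation given $X=x$, and abbreviate $f(X_0)$ to $f$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:bayes}
\nabla p=-p\,\E_x\xi,\quad \nabla u=-p\,\E_x[f\xi],\quad \Delta p=p\,\E_xS,\quad \Delta u=p\,\E_x[fS].
\end{equation}
Hence $\nabla h=-\E_x[(f-h)\xi]$ and
\begin{equation}\label{eq:semiconvex}
\Delta\log p+d=\E_x|\xi|^2-|\E_x\xi|^2\ge0 .
\end{equation}
If a locally Lipschitz field and its divergence are both integrable, the divergence integrates to zero, as a cutoff shows. These formulas and the boundedness of $f$ give the integrability each time we use this fact below.

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Since $S$ is centred and independent of $X_0$, we have $\E[\Phi(f)S]=0$. By \eqref{eq:bayes}, the right side of \eqref{eq:identity} equals
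\[
\int\big[(h\Phi'(h)-\Phi(h))\Delta p-\Phi'(h)\Delta u\big]=\int\Phi''(h)\,\nabla h\cdot(\nabla u-h\nabla p).
\]
It remains to note that $\nabla u-h\nabla p=p\nabla h$.
\end{proof}

\begin{lemma}[Weighted noise moment]\label{lem:young}
For any random variable $A\ge0$, any $\eps>0$ and any $0<\theta\le1/4$,
\[
\E[AS_+]\le2d\theta\,\E A+\theta^{-1}\big(\E[A\log(A/\eps)]+2\eps\big).
\]
In particular, if $A\le1$ and $\E A\le\eps$, then $\E[AS_+]\le\eps\,(2d\theta+3\ell(\eps)/\theta)$.
\end{lemma}

\begin{proof}
We have $\log\E e^{\theta S}=-d\theta-\frac d2\log(1-2\theta)\le2d\theta^2$, so $\E e^{\theta S_+}\le2e^{2d\theta^2}$. Apply $ab\le a\log a+e^b$ with $a=Ae^{2d\theta^2}/\eps$ and $b=\theta S_+$. Multiply by $\eps e^{-2d\theta^2}/\theta$ and take expectations. For the last claim use $\log(A/\eps)\le\ell(\eps)$ and $\ell(\eps)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
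Put $L=\ell(\eps)$. Subtracting the mean, assume $|f|\le1$ and $\E f^2\le\eps$.

Case $L\le d$. The variable $A=(f-h(X))^2$ has $A\le1$ and $\E A\le\eps$. Proposition~\ref{prop:identity} and Lemma~\ref{lem:young} with $\theta=\frac14\sqrt{L/d}$ give $2\E|\nabla h(X)|^2\le12.5\,\eps\sqrt{dL}$.

Case $L>d$. Expanding $\nabla u=p(\nabla h+hs)$ gives
\[
p|\nabla h|^2=\frac{|\nabla u|^2}p+h^2p\,\Delta\log p-\operatorname{div}(h^2\nabla p).
\]
The first term integrates to at most $\E[f^2|\xi|^2]\le d\eps$, and the last to zero. Put $k(x):=\E_xf^2$, so that $h^2\le k\le1$. By \eqref{eq:semiconvex},
\[
\int h^2p\,\Delta\log p\le\int kp\,(\Delta\log p+d)\le d\eps-\int\nabla(kp)\cdot s=d\eps+\E[f^2\,\xi\cdot s(X)].
\]
By Cauchy--Schwarz, the last expectation is at most $\sqrt{d\eps}\,(\E[k(X)|s(X)|^2])^{1/2}$. Since $|s(x)|^2\le\E_x|\xi|^2$, Lemma~\ref{lem:young} with $A=k(X)$ and $\theta=1/4$ gives
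\[
\E[k(X)|s(X)|^2]\le d\eps+\E[k(X)S_+]\le\eps\,(1.5d+12L)\le14\,\eps L .
\]
The total is at most $2d\eps+4\eps\sqrt{dL}\le6\eps\sqrt{dL}$.
\end{proof}

\section{Fisher information against relative entropy}\label{app:fisher}

We prove \eqref{eq:fisher} at $\tau=1$. Let $f=dq_0/dp_0$, and suppose first that $f$ is bounded. Then $h$ is the ratio of the two smoothed densities, and $\FI=\int|\nabla h|^2p/h$. Put $\Phi_1(a):=a\log a-a+1\ge0$. Jensen's inequality gives
\[
\E\Phi_1(h(X))\le\E\Phi_1(f)\le\eps,
\]
where $X_0\sim p_0$. Put $L=\ell(\eps)$ and $H=e^{2L}$. Split $\FI=\FI_\le+\FI_>$ according to whether $h\le H$ or $h>H$.

Step 1 (moderate ratios). For $0<\lambda<1$ consider the prior $(1-\lambda)p_0+\lambda q_0$ and the function
\[
f_\lambda:=\frac{f-1}{1-\lambda+\lambda f}.
\]
It takes values in an interval of length $b_\lambda:=1/(\lambda(1-\lambda))$. Under this prior it is centred, with variance $\chi_\lambda:=\int(f-1)^2/(1-\lambda+\lambda f)\,dp_0$. Its posterior mean is $(h-1)/(1-\lambda+\lambda h)$, whose gradient is $\nabla h/(1-\lambda+\lambda h)^2$. Apply Theorem~\ref{thm:bernstein} to $f_\lambda/b_\lambda$ with the variance bound $(\chi_\lambda+\eps)/b_\lambda^2$. This gives
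\begin{equation}\label{eq:lambda}
E_\lambda:=\int\frac{|\nabla h|^2\,p}{(1-\lambda+\lambda h)^3}\le7(\chi_\lambda+\eps)\sqrt{d\,(L+2\log b_\lambda)} .
\end{equation}
Put $\lambda_0=1/(1+H)$. The function $y(\lambda)=(1-\lambda)/(1-\lambda+\lambda h)$ has $y'=-h/(1-\lambda+\lambda h)^2$. Therefore
\[
\int_{\lambda_0}^1\frac{(1-\lambda)\,d\lambda}{(1-\lambda+\lambda h)^3}=\frac1{2h}\Big(\frac H{H+h}\Big)^2\ge\frac1{8h}\qquad\text{if }h\le H .
\]
It follows that $\FI_\le\le8\int_{\lambda_0}^1(1-\lambda)E_\lambda\,d\lambda$. For $\lambda\ge\lambda_0$ we have $\log(1/\lambda)\le3L$, so
\[
\sqrt{L+2\log b_\lambda}\le\sqrt{7L}+\sqrt{2\log\tfrac1{1-\lambda}} .
\]
The right side increases in $\lambda$, and its integral over $(0,1)$ is at most $\sqrt{7L}+\sqrt2$. The function $(1-\lambda)(\chi_\lambda+\eps)$ decreases in $\lambda$. Its integral is at most $2\eps$, because Taylor's formula gives $\int_0^1(1-\lambda)\chi_\lambda\,d\lambda=\E\Phi_1(f)$. Chebyshev's integral inequality and \eqref{eq:lambda} now yield
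\[
\FI_\le\le112\,\eps\sqrt d\,(\sqrt{7L}+\sqrt2)\le460\,\eps\sqrt{dL}.
\]

Step 2 (large ratios). Take $\Phi(a)=(a\log(a/H)-a+H)\mathbf 1\{a>H\}$. Then $\Phi''(a)=\mathbf 1\{a>H\}/a$, $\Phi'\ge0$ and $\Phi\le\Phi_1$. For $a,b\ge0$,
\[
0\le B_\Phi(a,b)=\Phi(a)-a\Phi'(b)+(b-H)_+\le\Phi_1(a)+(b-H)_+ .
\]
Put $A=(h(X)-H)_+$. Proposition~\ref{prop:identity}, independence and $\E S_+\le\sqrt d$ give $\FI_>\le\eps\sqrt d+\E[AS_+]$. When $h>H\ge e^2$ we have $\Phi_1(h)\ge\frac12h\log h\ge Lh$. Hence $\E A\le\eps/L$ and $\E[A\log A]\le2\eps$, so that $\E[A\log(A/\eps)]\le3\eps$. Lemma~\ref{lem:young} with $\theta=1/(4\sqrt d)$ gives $\E[AS_+]\le21\eps\sqrt d$. Thus $\FI_>\le22\eps\sqrt d$, which proves \eqref{eq:fisher} for bounded $f$.

Step 3 (unbounded ratios). Replace $f$ by $\min(f,m)/\int\min(f,m)\,dp_0$ and let $m\to\infty$. The relative entropies converge by dominated convergence. The smoothed densities and their gradients converge pointwise. Fatou's lemma and the continuity of $\psi$ complete the proof. \qed

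\section{One step of the estimator}\label{app:step}

We prove Lemma~\ref{lem:step}.

Step 1 (stability of the target). We claim that any two models $Q,P$ satisfy
\begin{equation}\label{eq:stability}
\|a_Q-a_P\|_Q^2\le\kappa\big(\KL(\widetilde Q\|\widetilde P)+\eps_n\big).
\end{equation}
Apply \eqref{eq:linear} with noise level $\tau/2$ to $\widetilde Q(\cdot\mid Y=1)$ and $\widetilde P(\cdot\mid Y=1)$. Multiply by $Q(Y=1)$ and use the chain rule for relative entropy. This proves \eqref{eq:stability} for (P1), with $\kappa/4$ in place of $\kappa$. Applied to the first marginals, \eqref{eq:linear} gives the same bound for $\tau\FI(p_Q\|p_P)$. Since $u_Q\le p_Q$, the inequality $|a-b|^2\le2|a|^2+2|b|^2$ gives \eqref{eq:stability} for (P2).

Step 2 (reduction to finitely many constraints). If all $\Pc_j$ are empty there is nothing to prove. Otherwise fix $j_\circ$ and $P_\circ\in\Pc_{j_\circ}$. Let $\mathfrak m$ be the product of the standard Gaussian law and the uniform law on $\{0,1\}$. Every $\widetilde P$ has a density with respect to $\mathfrak m$. In the Hilbert space $L^2(u_{P_\circ};\R^d)\times L^2(\mathfrak m)^M$ consider the closed convex set of pairs $(v,F)$ with $F_j\ge0$ and $\sum_j\pi_jF_j\le1$. On it define
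\[
\Gamma_{j,P}(v,F):=\Ec_j(v,P)-\kappa\,\E_{\widetilde P}\log F_j,\qquad P\in\Pc_j .
\]
Each $\Gamma_{j,P}$ is convex. It is bounded below because $F_j\le1/\pi_j$. It is lower semicontinuous by Fatou's lemma, since $u_{P_\circ}>0$ and norm convergence gives convergence almost everywhere along a subsequence. So the sets $\{\Gamma_{j,P}\le2\kappa\eps_n\}$ are weakly closed. The set for $(j_\circ,P_\circ)$ is bounded, hence weakly compact. It therefore suffices to satisfy finitely many constraints $(j_k,P_k)$, $k\le K$. Write $\Gamma_k$ for their functionals.

Step 3 (an averaged constraint). Let $\lambda$ be a probability vector with $K$ positive entries. Put
\[
\Lambda_j:=\sum_{k:j_k=j}\lambda_k,\qquad Q_j:=\frac1{\Lambda_j}\sum_{k:j_k=j}\lambda_kP_k\in\Pc_j,\qquad Q:=\sum_j\Lambda_jQ_j .
\]
Choose $v=a_Q$ and $F_j=(\Lambda_j/\pi_j)\,d\widetilde Q_j/d\widetilde Q$. Set $F_j=0$ if $\Lambda_j=0$, and also where the density of $\widetilde Q$ vanishes. Then $\sum_j\pi_jF_j\le1$. Since $\Ec_j$ is affine in the model and $\Ec_j(a_Q,Q_j)\le\|a_Q-a_{Q_j}\|_{Q_j}^2$, Step 1 gives
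\begin{equation}\label{eq:averaged}
\sum_k\lambda_k\Gamma_k(v,F)=\sum_j\Lambda_j\big[\Ec_j(a_Q,Q_j)-\kappa\,\KL(\widetilde Q_j\|\widetilde Q)\big]-\kappa\,\KL(\Lambda\|\pi)\le\kappa\eps_n .
\end{equation}
In particular all $\Gamma_k(v,F)$ are finite. We may include $(j_\circ,P_\circ)$ among the constraints, so $(v,F)$ lies in the Hilbert space.

Step 4 (separation). Let $\mathcal U$ be the set of $y\in\R^K$ such that some admissible $(v,F)$ has $\Gamma_k(v,F)\le y_k$ for all $k$. It is nonempty, convex and bounded below. Suppose it misses $(-\infty,2\kappa\eps_n)^K$. Separation gives a probability vector $\lambda$ with $\lambda\cdot y\ge2\kappa\eps_n$ on $\mathcal U$. As $\mathcal U$ is bounded below, mixing $\lambda$ slightly with the uniform vector gives positive entries and an infimum above $\kappa\eps_n$. This contradicts \eqref{eq:averaged}. \qed

\section{Random codes}\label{app:codes}

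Let $a$ be a large integer, $\Omega=[0,a]^d$ and $N=a^d$. A random code consists of $N$ independent uniform points $c_1,\dots,c_N$ of $\Omega$. Let $\nu_0$ be their empirical law and $\nu_1$ the uniform law on $\Omega$. The densities of $\nu_0*\gamma_\tau$ and $\nu_1*\gamma_\tau$ are $G_\tau/N$ and $U_\tau/N$, where
\[
G_\tau(x):=\sum_i\gamma_\tau(x-c_i),\qquad U_\tau(x):=\int_\Omega\gamma_\tau(x-z)\,dz\le1 .
\]
The notation $o(1)$ refers to $a\to\infty$ with everything else fixed. Let $r$ be the radius of a ball of volume one, and put $\vartheta(\tau):=\PP(\tau|\xi|^2>r^2)$. We use the bounds \citep{laurent2000}
\begin{equation}\label{eq:LM}
\PP\big(|\xi|^2\ge d+2\sqrt{dy}+2y\big)\le e^{-y},\qquad \PP\big(|\xi|^2\le d-2\sqrt{dy}\big)\le e^{-y}\qquad(y>0).
\end{equation}

\begin{lemma}[Density of a code at a typical point]\label{lem:code}
Let $d\ge2$, $K\ge1$ and $b=K^{2/d}$. Let $X\sim\nu_1*\gamma_\tau$ be independent of the code. Then $U_\tau(X)\to1$ in probability, and
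\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\PP\big(G_\tau(X)>K\vartheta(b\tau)\big)\le2/K$;
\item if $\mu:=\vartheta(\tau/b)\ge e^{-2d}$, then $\E(\mu-G_\tau(X))_+\le e^4\mu/\sqrt K+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distance from $X$ to the complement of $\Omega$ tends to infinity in probability. This gives the first claim. Now condition on $X$.

(a) The ball of radius $r/\sqrt b$ around $X$ has volume $1/K$. It contains a code point with probability at most $1/K$. The points outside it contribute at most $\vartheta(b\tau)$ to $G_\tau(X)$ in expectation. Apply Markov's inequality.

(b) Keep only the points outside the ball of radius $r\sqrt b$, which has volume $K$. Their contribution has mean at most $\mu$, and this mean tends to $\mu$ in probability. Each term is at most $\gamma^\ast$, the value of $\gamma_\tau$ at radius $r\sqrt b$. So the variance is at most $\gamma^\ast\mu$. By \eqref{eq:LM}, $r^2b/\tau\le8d$. The shell between the balls of volumes $K$ and $2K$ then gives
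\[
\mu\ge K\gamma^\ast\exp\Big(-\frac{r^2b}{2\tau}(2^{2/d}-1)\Big)\ge e^{-8}K\gamma^\ast .
\]
Hence the standard deviation is at most $e^4\mu/\sqrt K$.
\end{proof}

The next two lemmas show that a divergence falls by a fixed fraction within a short range of noise. Its derivative must then be large somewhere in that range.

\begin{lemma}[A rare component]\label{lem:rare}
There is an absolute $\eps_0\le1/8$ with the following property. For $d\ge1$ and $0<\eps\le\eps_0$, there are mutually singular compactly supported laws $\nu_0,\nu_1$ such that, under the prior $(1-\eps)\nu_0+\eps\nu_1$ and at $\tau=1$, the posterior probability $k$ of the second component satisfies
\[
\mathcal J:=\E|\nabla k(X)|^2\ge
\begin{cases}c\sqrt d\,\psi(\eps)&\text{if }\eps\ge\eps_0e^{-d},\\ c\,\psi(\eps)&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Put $K=10^6$ and $\eps_0=e^{-2}K^{-2}$.

Step 1 (two atoms). Take atoms at $0$ and $te_1$, where $t^2=2\log((1-\eps)/\eps)$. Then $k(x)=1/(1+e^{-t(x_1-t)})$. On the slab $|x_1-t|\le1/t$ we have $|\nabla k|\ge t/6$, and the slab has probability at least $c\eps/t$. So $\mathcal J\ge c\eps t\ge c\psi(\eps)$. This settles the second case, and the first for bounded $d$. From now on $d\ge16$ and $\eps\ge e^{-2d}$.

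Step 2 (two noise levels). Take the code and the uniform law, and let $b=K^{2/d}$. At level $\tau$,
\[
k_\tau=\frac{\eps U_\tau}{\eps U_\tau+(1-\eps)G_\tau},\qquad V(\tau):=\int k_\tau^2\,p_\tau=\eps\int k_\tau\,d(\nu_1*\gamma_\tau).
\]
Define $\tau_\pm$ by $\vartheta(b\tau_-)=\eps/K^2$ and $\vartheta(\tau_+/b)=K\eps$. By Lemma~\ref{lem:code}(a), $G_{\tau_-}(X)\le\eps/K$ with probability at least $1-2/K$. By (b) and Markov's inequality, $G_{\tau_+}(X)\ge K\eps/2$ with probability at least $1-2e^4/\sqrt K-o(1)$. Averaging over the code,
\[
\E V(\tau_-)\ge\eps\Big(1-\frac3K-o(1)\Big),\qquad \E V(\tau_+)\le\eps\Big(\frac4K+\frac{2e^4}{\sqrt K}+o(1)\Big).
\]
So for large $a$ we can fix a code with $V(\tau_-)-V(\tau_+)\ge\eps/2$.

Step 3 (their distance). Put $y=\log(1/(K\eps))$. Then $2\le y\le2d$ and $y\ge c\,\ell(\eps)$. Let $\tau^\circ=r^2/(d-2\sqrt d)$. By \eqref{eq:LM}, $\vartheta(\tau^\circ)\ge e^{-1}$ and $\log(b\tau^\circ/\tau_+)\le C\sqrt{y/d}$. Regard $\log\vartheta$ as a function of $\log\tau$. Its chord between $\tau_+/b$ and $\tau^\circ$ has slope at least $c\sqrt{dy}$. The function is concave, because $\log|\xi|^2$ has a log-concave density. So its slope to the left of $\tau_+/b$ is also at least $c\sqrt{dy}$. Consequently
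\[
\log\frac{\tau_+}{\tau_-}\le2\log b+\frac{3\log K}{c\sqrt{dy}}\le\frac C{\sqrt{dy}} .
\]

Step 4 (conclusion). The heat equation and the integration by parts in Appendix~\ref{app:energy} give $V'(\tau)=-\int|\nabla k_\tau|^2p_\tau$. Hence some $\tau\in[\tau_-,\tau_+]$ has $\tau\int|\nabla k_\tau|^2p_\tau\ge c\,\eps\sqrt{dy}$. Rescale space so that this level becomes one.
\end{proof}

\begin{lemma}[Many codes]\label{lem:many}
Let $J$ be an integer with $30\le\log J\le\sqrt d$. There are finitely supported laws $\nu^1,\dots,\nu^J$, with average $\bar\nu$, such that
\[
\frac1J\sum_j\FI(\nu^j*\gamma_1\,\|\,\bar\nu*\gamma_1)\ge c\sqrt d\,\log J .
\]
\end{lemma}

\begin{proof}
Take $J$ independent codes, with functions $G^j_\tau$ and their average $\bar G_\tau$. Draw $j$ uniformly and then $X\sim\nu^j*\gamma_\tau$. Given the codes, the mutual information between $j$ and $X$ is the mean $V(\tau)$ of $\log(G^j_\tau(X)/\bar G_\tau(X))$. This logarithm never exceeds $\log J$. Put $K=20$.

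Choose $\tau_-$ so that the noise leaves the ball of volume $1/(KJ)$ with probability $1/K$. The ball of that volume around $X$ contains one of the other $JN-1$ points with probability at most $1/K$. So $j$ can be decoded with average error at most $2/K$. Fano's inequality gives $\E V(\tau_-)\ge(1-2/K)\log J-\log2$.

Choose $\tau_+$ with $\vartheta(\tau_+)=1-1/K$. Since $\gamma_\tau\le1$ outside the ball of volume one, the transmitted point contributes at most one to $G^j_{\tau_+}(X)$ with probability at least $1-1/K$. The other points of its code contribute at most $K$ with probability at least $1-1/K$, by Markov's inequality. Given the codes, $X$ has density $\bar G_{\tau_+}/N$. So $\PP(X\in\Omega,\ \bar G_{\tau_+}(X)<1/K)\le1/K$, while $\PP(X\notin\Omega)=o(1)$. Hence
\[
\E V(\tau_+)\le(3/K+o(1))\log J+\log(K(K+1)).
\]

As $\log J\ge30$, some codes have $V(\tau_-)-V(\tau_+)\ge\frac12\log J$. By \eqref{eq:LM}, $\log(\tau_+/\tau_-)\le\frac2d\log(KJ)+C/\sqrt d\le C'/\sqrt d$. De Bruijn's identity gives $-2V'(\tau)=J^{-1}\sum_j\FI(\nu^j*\gamma_\tau\|\bar\nu*\gamma_\tau)$. Conclude as in Step 4 of Lemma~\ref{lem:rare}.
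\end{proof}

\section{Lower bounds at one noise level}\label{app:lower}

Take $\tau=1$ throughout.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:fisher}]
If $\eps\le31$, use Lemma~\ref{lem:rare} with $\eps'=\eps_0\min(1,\eps)$. Let $p_0$ be its prior and $q_0\propto(1-\eps')\nu_0+2\eps'\nu_1$. Then $\KL(q_0\|p_0)\le\chi^2(q_0\|p_0)\le\eps'$, and
\[
\FI=\frac1{1+\eps'}\,\E\frac{|\nabla k(X)|^2}{1+k(X)}\ge\frac{\mathcal J}4 .
\]
If $\eps>31$, use Lemma~\ref{lem:many} with $J=\lfloor e^\eps\rfloor$. Every $j$ has $\KL(\nu^j\|\bar\nu)\le\log J$, and some $j$ has the required Fisher information.
\end{proof}

We use Assouad's argument in the following form. Let the loss under $\omega\in\{\pm1\}^m$ be at least a sum of $m$ nonnegative terms. Suppose that whenever $\omega,\omega'$ differ only at $i$, their $i$th terms add up to at least $b$ for every estimate, and their sample laws are within $1/2$ in total variation. Integrating against the minimum of the two laws and summing over $i$ shows that
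\begin{equation}\label{eq:assouad}
\text{the risk averaged over $\omega$ is at least }mb/4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Step 1 (guidance). Put $m=\lfloor\log_2M\rfloor\ge\frac12\log M$ and $\eps=\eps_0\min(1,\eps_n)$. Then $\eps\le m/(4(n+1))$. Let $p_0$ be the uniform mixture of $m$ disjoint translates, by $z_1,\dots,z_m$, of the prior in Lemma~\ref{lem:rare}. Let $w_\omega$ equal $\frac12+\frac14\omega_i$ on the $i$th translate of $\nu_1$, and $\frac12$ on the translates of $\nu_0$. This is possible because the measures are mutually singular. Let $g_\omega$ be the guidance and $p=p_0*\gamma_1$.

Choose a ball $\Bc$ carrying half of the integral $\mathcal J$, and move the $z_i$ far apart. The balls $\Bc_i=z_i+\Bc$ become disjoint. On $\Bc_i$ the $h$-function converges in $C^1$ to $\frac12+\frac14\omega_ik(\cdot-z_i)$. Also $|\nabla\log\frac{2+k}{2-k}|\ge|\nabla k|$. So for large separation, any $\omega,\omega'$ differing only at $i$ satisfy
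\[
\int_{\Bc_i}|g_\omega-g_{\omega'}|^2\,p\ge\frac{\mathcal J}{4m}.
\]
The smoothed target is at least $p/3$. Take $\frac13\int_{\Bc_i}|\hat g-g_\omega|^2p$ as the $i$th term, so that $b=\mathcal J/(24m)$. The two samples can be coupled to agree unless a point comes from the $i$th translate of $\nu_1$. This has probability at most $n\eps/m\le1/2$. By \eqref{eq:assouad} the risk is at least $\mathcal J/96$. This proves (ii) and its version for $\eps_n<e^{-d}$.

Step 2 (scores, bounded $\eps_n$). Take as data laws the normalized measures proportional to $w_\omega p_0$. Their scores are $\nabla\log p+g_\omega$. Neighbouring laws are within $2\eps/m$ in total variation, so the same argument gives the bound $\mathcal J/96$. This proves the claim for $\eps_n<e^{-d}$. It also proves (i) whenever $\min(\eps_n/2,\sqrt d)\le31$.

Step 3 (scores, large $\eps_n$). In the remaining case put $m=2(n+1)$ and $J=\lfloor\exp\min(\eps_n/2,\sqrt d)\rfloor$. Then $J^m\le M$, and Lemma~\ref{lem:many} applies. Let $\mathcal J'$ be its average Fisher information, and let $\Bc$ now carry half of that integral. Draw $\omega$ uniformly from $\{1,\dots,J\}^m$. Let the data law be $m^{-1}\sum_i\nu^{\omega_i}(\cdot-z_i)$, with smoothed density $p_\omega$.

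The sample misses the $i$th translate with probability at least $1/2$. Given this event, the sample and the other coordinates, $\omega_i$ is still uniform. For a fixed field $v$, the average over $\omega_i$ of $\int_{\Bc_i}|v-\nabla\log p_\omega|^2p_\omega$ is smallest when $v$ is the score of the averaged density. As the $z_i$ move apart, this minimum converges to a limit of at least $\mathcal J'/(2m)$. Summing over $i$, the average risk is at least $\mathcal J'/8\ge c\min\{d,\sqrt d\,\eps_n\}$ for large separation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $m=\lfloor\log_2M\rfloor\le2n$. Since $m^2e^{-d/8}<1$, Hoeffding's inequality gives $x_1,\dots,x_m\in\{\pm1\}^d$ with $|x_i\cdot x_l|\le d/2$ for $i\ne l$. Put
\[
P_\omega:=\Big(1-\frac m{4n}\Big)\delta_0+\frac1{4n}\sum_i\delta_{\omega_ix_i},\qquad\omega\in\{\pm1\}^m .
\]
Let $D_\omega$ be the posterior mean, so that the score is $D_\omega(x)-x$. Put $\hat D=\sum_{\omega'}\hat\lambda_{\omega'}D_{\omega'}$. Fix the true $\omega$ and $z=\omega_ix_i$.

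If $\omega'_i\ne\omega_i$, then $D_{\omega'}\cdot z\le d/2$ everywhere. So $\hat D\cdot z\le3d/4$ whenever $\hat\lambda$ gives mass at least $1/2$ to the wrong $i$th sign. The other atoms of $P_\omega$ are at squared distance at least $d$ from $z$. Bound the posterior mass of each by the square root of its posterior odds against $z$. Given $X_0=z$, their expected total mass is then at most $m\sqrt{4n}\,e^{-d/8}\le1/32$. Hence $\E[D_\omega(X)\cdot z\mid X_0=z]\ge15d/16$. In the wrong-sign case Jensen's inequality gives
\[
\E\big[|\hat D(X)-D_\omega(X)|^2\mid X_0=z\big]\ge(3/16)^2d\ge d/30 .
\]
Let $\omega$ be uniform. The $i$th atom is unobserved with probability at least $3/4$. Given that, the wrong-sign case has probability at least $1/2$. So the average risk is at least $\frac m{4n}\cdot\frac38\cdot\frac d{30}$.
\end{proof}

\section{From guidance error to sampling error}\label{app:sampling}

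\begin{proof}[Proof of Theorem~\ref{thm:sampling}(i)]
The discretization argument is that of \citet{reeves2025}. Choose a grid $\tau_{\max}=\tau_0>\dots>\tau_K=\tau_{\min}$ with $\tau_k=(1+\alpha)\tau_{k+1}$ and $\alpha\le\delta/d$. Then $\alpha K\le2T$. Let $\hat v_k$ be the estimator of Theorem~\ref{thm:main}(i) for $\mathcal V_{\tau_k}$. From $x$, the $k$th step draws from
\[
\mathcal N\Big(x+(\tau_k-\tau_{k+1})\hat v_k(x),\ \frac{\tau_{k+1}(\tau_k-\tau_{k+1})}{\tau_k}I_d\Big).
\]

Let $X_0\sim q_0$ and $X^k=X_0+W_{\tau_k}$ for an independent Brownian motion $W$. Then $(X^k)$ is a Markov chain. Let $m_k\le d\tau_k$ be the minimum mean squared error of $X_0$ given $X^k$. Given $(X^k,X_0)$, the next state is Gaussian with the covariance above and with $\hat v_k$ replaced by $(X_0-X^k)/\tau_k$. So, for a fixed sample, the mean relative entropy between the true and the estimated $k$th transition equals
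\[
\frac\alpha{2\tau_k}\big(m_k+\tau_k\Lc_{\tau_k}(\hat v_k)\big)-\mathsf{MI}(X_0;X^{k+1}\mid X^k).
\]
For an input with finite second moment, the derivative of the mutual information with respect to $1/\tau$ is half the minimum mean squared error \citep{guo2005}. The subtracted term is therefore at least $\alpha m_{k+1}/(2\tau_k)$. With $y_k=m_k/\tau_k\in[0,d]$,
\[
\sum_{k<K}\frac{m_k-m_{k+1}}{\tau_k}=\sum_{k<K}\Big(y_k-\frac{y_{k+1}}{1+\alpha}\Big)\le d(1+\alpha K)\le3dT .
\]
The chain rule and data processing give $\mathrm{Err}\le\frac\alpha2\sum_k\E\Lc_{\tau_k}(\hat v_k)+2\delta T$. Apply Theorem~\ref{thm:main}(i) to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(ii)]
Put $\eta=\delta^2/(100d^3)\le1/400$.

Step 1 (a sharp transition). Use the code and the uniform law of Appendix~\ref{app:codes}, with $K=(200/\eta)^2$ and $b=K^{2/d}$. For a small enough constant in the hypothesis, $\log K\le d/16$. Define $\tau_\pm$ by $\vartheta(b\tau_-)=K^{-2}$ and $\vartheta(\tau_+/b)=1-1/K$. Let $t(\tau)$ be the total variation distance between $\nu_0*\gamma_\tau$ and $\nu_1*\gamma_\tau$. Its mean is $1-\E\min(1,G_\tau(X))+o(1)$. Lemma~\ref{lem:code} gives
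\[
\E[1-t(\tau_-)+t(\tau_+)]\le4/K+e^4/\sqrt K+o(1)<\eta .
\]
Fix a code with $t(\tau_-)\ge1-\eta$ and $t(\tau_+)\le\eta$. Call $(\tau_-,(1+1/d)\tau_+)$ its active range. By \eqref{eq:LM}, the logarithmic length $\Delta$ of this range is at most $C\sqrt{\log(d/\delta)/d}\le1$.

Step 2 (outside the active range). Take the prior $\bar\nu=(\nu_0+\nu_1)/2$. Let $f=1$ on $\nu_0$ and $f=-1$ on $\nu_1$, with posterior mean $h_\tau$. Then $\E|h_\tau(X)|=t(\tau)$, which is nonincreasing. For any prior and any $|f|\le1$, Proposition~\ref{prop:identity} and Cauchy--Schwarz give
\begin{equation}\label{eq:CS}
\tau\,\E|\nabla h(X)|^2\le\sqrt{2d\,\E(f-h(X))^2}.
\end{equation}
For $\tau\le\tau_-$ we have $\E(f-h_\tau)^2=\E(1-h_\tau^2)\le2\eta$. For $\tau\ge(1+1/d)\tau_+$, apply \eqref{eq:CS} to the prior $\bar\nu*\gamma_{\tau_+}$ and the function $h_{\tau_+}$, whose second moment is at most $\eta$. The remaining noise is $\tau-\tau_+\ge\tau/(2d)$. In both cases $\tau\E|\nabla h_\tau|^2\le4d^{3/2}\sqrt\eta$. So the laws $\nu^\pm=(1\pm f/2)\bar\nu$ satisfy, outside the active range,
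\begin{equation}\label{eq:inactive}
\tau\,\FI(\nu^\pm*\gamma_\tau\,\|\,\bar\nu*\gamma_\tau)\le2d^{3/2}\sqrt\eta\le\delta/2 .
\end{equation}

Step 3 (the family). Take $\lfloor T/\Delta\rfloor$ dilations of this construction whose active ranges are disjoint and lie in the window. Take $m=\lfloor\log_2M\rfloor$ translates of each. This gives $J=m\lfloor T/\Delta\rfloor$ copies $(\bar\nu_i,f_i)$, where $f_i$ vanishes off the $i$th copy. Let $p_0$ give each $\bar\nu_i$ the mass
\[
\beta:=\min\Big\{\frac1J,\frac1{4(n+1)}\Big\},
\]
and put the remaining mass on an atom. Centre these components in disjoint balls $\Bc_i$ of a large radius $R$. Put $w_\omega=\frac12+\frac14\sum_i\omega_if_i$ for $\omega\in\{\pm1\}^J$. Then $Z=1/2$. The target $q^\omega_0$ is $p_0$ with each $\bar\nu_i$ replaced by $\nu_i^{\omega_i}$.

Step 4 (the classes). Fix $\tau$ in the window and define a field $v$ as follows. On $\Bc_i$ it is the score of $\nu_i^{\omega_i}*\gamma_\tau$ if copy $i$ is active, and of $\bar\nu_i*\gamma_\tau$ otherwise. On the ball of the atom it is the score of the smoothed atom. Elsewhere it is zero. At most $m$ copies are active, so these fields form a class $\mathcal V_\tau$ of size at most $M$.

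The functional $\int|vq-\nabla q|^2/q$ is convex in $q$. It thus suffices to bound the error of $v$ under each component of $q_0^\omega$. Inside the component's own ball the error is at most $\delta/2$, by \eqref{eq:inactive}. Outside, $|v|=O(R)$, while the component has a score of linear growth and Gaussian tails. That part of the error tends to zero as $R\to\infty$, uniformly on the window. So Assumption~\ref{ass:class} holds for large $R$.

Step 5 (the bound). Each copy has $t(\tau_{\min})\ge1-\eta$. For large $R$ there are therefore sets $E_i\subset\Bc_i$ with $q^\omega_{\tau_{\min}}(E_i)\ge0.7\beta$ if $\omega_i=1$, and $q^\omega_{\tau_{\min}}(E_i)\le0.3\beta$ otherwise. Let $\mathsf H^2(q,\hat q):=\int(\sqrt{dq}-\sqrt{d\hat q})^2\le\KL(q\|\hat q)$. It is at least $\sum_i(\sqrt{q(E_i)}-\sqrt{\hat q(E_i)})^2$. In both observation models, neighbouring sample laws are within $n\beta\le1/2$ in total variation. By \eqref{eq:assouad} with $b=\beta/25$, every estimator $\hat q$ has average risk at least $J\beta/100$ in $\mathsf H^2$.

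Apply this to $\hat q=p_{\tau_{\max}}\widehat{\mathsf K}$. Each copy has $t(\tau_{\max})\le\eta$, so
\[
\mathsf H^2\big(q^\omega_{\tau_{\max}}\widehat{\mathsf K},\,\hat q\big)\le\|q^\omega_{\tau_{\max}}-p_{\tau_{\max}}\|_1\le J\beta\eta .
\]
The triangle inequality shows that $\mathrm{Err}$, averaged over $\omega$, is at least $J\beta(1/200-\eta)\ge J\beta/400$. Finally $J\beta\ge c\min\{1,T\eps_n/\Delta\}$.
\end{proof}

\end{document}
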